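\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\Eq}{\mathcal E}
\newcommand{\vlo}{\underline v}
\newcommand{\vhi}{\overline v}
\newcommand{\whi}{\overline w}
\title{Forgiveness and the Limits of Reputation\\ in Repeated Funding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether audits can ever establish that an agency is honest. We study all perfect Bayesian equilibria of the funding game of Ablyatifov and Lukyanov, in which audits are announced and exact. We keep their parameter restrictions and allow public randomization. Reputation can rise above the trust threshold of their stationary equilibrium if and only if an agency caught diverting can credibly be funded again on sufficiently generous terms. Such forgiveness is credible on a possibly empty interval of discount factors, and never for very patient players. Outside this interval, the stationary equilibrium is the administrator's worst at every prior. We find in closed form the priors from which honesty can be established and the administrator's lowest and highest equilibrium values. One inequality determines whether the two values coincide. If they do, cheaper auditing lowers discounted implementation in every equilibrium, for priors audited at both costs. If they do not, the comparison vanishes or reverses in the best equilibria. Cheaper auditing can even lower the administrator's highest value.
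\end{abstract}

\section{Introduction}\label{sec:intro}

An administrator that audits an agency can hope to learn two things: that the agency diverts funds, or that it never would. One adverse finding settles the first matter. A clean finding settles the second only if a dishonest agency would have diverted while knowing that it might be inspected. What an honest agency can prove therefore depends on what happens to a dishonest one after it is caught.

\citet{AL} study repeated advances to an agency that is either committed to implementation or strategic. In their stationary equilibrium, the first inspection either ends funding or lifts reputation to a \emph{trust threshold} below one, where learning stops. Cheaper auditing raises the threshold, excludes more agencies, and benefits the administrator. Their analysis concerns this one equilibrium. It leaves open whether some other history-dependent arrangement could take reputation further, and whether the administrator would want it to.

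This paper answers both questions for all perfect Bayesian equilibria, at every prior and for all parameters satisfying their restrictions. Our only addition to the game is a public randomization device.

Our main result is that the trust threshold bounds reputation in every equilibrium unless diversion can be credibly forgiven. Above the threshold the administrator never audits, so an agency that gets there can divert forever. A strategic agency passes up this prize only if being caught also leaves it a large rent. The administrator must be patient enough to keep funding an agency it knows to be strategic. The agency must be impatient enough that a rent the administrator can afford, together with today's advance, outweighs permanent trust. With a common discount factor, both requirements hold only on an intermediate interval, which may be empty. We also determine exactly the priors from which reputation can reach one.

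The same condition locates the stationary equilibrium among the others. When forgiveness is not credible, that equilibrium gives the administrator its lowest equilibrium value at every prior. At priors it audits, it also leaves the least uncertainty about type. We compute the highest value as well. A second inequality separates parameters for which the value is unique from those for which the administrator does better by learning less.

These results delimit the comparative statics of audit cost. Where the value is unique, cheaper auditing reduces continued funding and discounted implementation in every equilibrium, for priors audited at both costs. Where it is not, cheaper auditing weakly raises both in the best equilibria that fund the agency. Finally, a cost reduction can lower the administrator's highest value. We give the exact bound on patience and detection that rules this out.

The closest work is \citet{AL} and \citet{AL2}. The latter extends the stationary analysis to operating margins, outside checks, and replacement of the agency. \citet{AK2024} study principal-optimal equilibria with costly inspections of a changing compliance state. In \citet{AK2025}, cheaper inspections can eliminate an equilibrium with investment by shortening periods of trust. Here cheaper audits can eliminate an equilibrium by improving the administrator's fallback, a mechanism that \citet{BGM} identified for relational contracts. That future freedom to misbehave can reward monitored effort appears in \citet{BD}.

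The paper also relates to the ratchet effect. \citet{LT} and \citet{Malcomson} show how the treatment of a revealed type obstructs separation. Our obstacle is of this kind, but there are no transfers: the reward for revelation must consist of further opportunities to divert. Work on reputation between two long-lived players, such as \citet{CDP} and \citet{AE}, bounds payoffs as players become patient. Our bounds are exact at a fixed discount factor. The constructions use the continuation-payoff method of \citet{APS} and the punishment principle of \citet{Abreu}.

Section~\ref{sec:model} describes the game, and Section~\ref{sec:rents} studies the strategic agency's rent. Section~\ref{sec:learning} determines how far reputation can rise. Section~\ref{sec:values} gives the range of values, and Section~\ref{sec:cost} examines audit cost. Section~\ref{sec:discussion} concludes. Longer proofs are in the appendix.

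\section{The model}\label{sec:model}

\subsection{Funding, verification, and payoffs}

An administrator and an agency interact in periods $t=0,1,\ldots$ and discount at $\beta\in(0,1)$. The agency's type is fixed and private. Type $H$ implements whenever funded, while type $O$ may divert. We write $p$ for the public probability of $H$ and $x\in(0,1)$ for its initial value.

Each period opens with a public draw, uniform on $[0,1]$. The administrator then chooses no funding ($0$), unaudited funding ($N$), or funding under a verification program ($A$). The agency sees the choice and, if funded, acts. Under $A$, an inspection follows with probability $\tau\in(0,1]$, independently of type and action, and makes the action public. Nothing else about the action is observed.

Funding costs the administrator $k$, and the program costs a further $c$. Implementation gives the administrator $b$ and the strategic agency nothing. Diversion gives the administrator nothing and the agency $R>0$, which it keeps if caught. Put
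\[
 \delta=1-\beta,\qquad \kappa=\delta+\beta\tau,\qquad
 \theta=\frac{\delta}{\beta\tau},\qquad
 \rho=\frac\delta\kappa=\frac{\theta}{1+\theta},\qquad h=b-k-c.
\]
We maintain the restrictions of \citet{AL}, which read
\begin{equation}
 k>0,\qquad c>0,\qquad h>0,\qquad \theta<1,\qquad \theta c<k.
 \label{eq:domain}
\end{equation}
The identities $(1-\rho)\theta=\rho$, $\kappa(1-\rho)=\beta\tau$, and $1-\kappa=\beta(1-\tau)$ are used throughout.

\subsection{Equilibrium and the stationary benchmark}

An equilibrium is a perfect Bayesian equilibrium in which strategies may depend on the entire public history.\footnote{Dependence on the agency's own unobserved actions would add nothing. They do not affect its continuation problem, so its strategy can be replaced by its conditional average given the public history.} The administrator's choices, expected or not, leave the belief unchanged, and so does the absence of an inspection. Verified diversion sets the belief to zero, where it stays. Verified implementation is interpreted by Bayes' rule.

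Payoffs are discounted averages. The administrator's \emph{value} is $v$. The strategic agency's \emph{rent} $w\in[0,1]$ is measured in units of $R$, so it is the discounted frequency of diversion. Let $\Eq(p)$ be the set of equilibrium pairs $(v,w)$ at belief $p$. The public draw makes this set convex. Since the administrator can always choose $0$ or always choose $N$, every equilibrium has
\begin{equation}
 v\ge\max\{0,pb-k\}.\label{eq:IR}
\end{equation}

Define the trust threshold and an affine function by
\begin{equation}
 p_H=1-\frac cb,\qquad
 v_A(p)=\frac p{p_H}\,h-\Big(1-\frac p{p_H}\Big)\rho(k+c),
 \label{eq:vA}
\end{equation}
and let $p_L$ be the zero of $v_A$. By \eqref{eq:domain}, $v_A(p)>pb-k$ for $p<p_H$, and $0<p_L<k/b<p_H$.

We use two results of \citet[Theorems 1 and 3(i)]{AL}. First, there is a stationary equilibrium whose payoffs are $(0,0)$ for $p\le p_L$, $(v_A(p),\rho)$ for $p_L<p<p_H$, $(h,\theta)$ at $p_H$, and $(pb-k,1)$ above $p_H$. Between the cutoffs it audits until the first inspection, which moves the belief to $0$ or $p_H$. Second, its value, denoted by $v_S(p)$, is weakly decreasing in $c$.

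\section{Rents and self-enforcing funding}\label{sec:rents}

\subsection{The cost of the agency's rent}

Suppose every project is funded, a discounted share $w$ of them goes unaudited, and the strategic agency diverts exactly those. The administrator then receives
\begin{equation}
 L(p,w)=(1-w)h+w(pb-k)=h-bw(p_H-p).\label{eq:L}
\end{equation}
No arrangement does better at the same rent. Let $f$ be the discounted frequency of funding and $e$ the discounted frequency of diversion under $A$, both averaged over types.

\begin{proposition}\label{prop:bound}
For any strategy of the administrator and any best response of the strategic agency,
\begin{equation}
 v\le L(p,w)-h(1-f)-ce,\qquad w\ge\rho f.\label{eq:bound}
\end{equation}
In particular, if $p\le p_H$, then $v\le fL(p,\rho)-ce\le\max\{0,L(p,\rho)\}$.
\end{proposition}

\begin{proof}
Let $n_H$ and $n_O$ be the discounted frequencies of $N$ conditional on each type. Let $d$ be the discounted frequency of diversion under $A$ conditional on $O$, so that $e=(1-p)d$. A best response diverts under $N$, hence $w=n_O+d$. Relative to $h$, a project under $A$ pays the administrator $0$ if implemented and $-b$ if diverted. A project under $N$ pays $c$ if implemented and $-(b-c)$ if diverted. Therefore
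\[
 v=hf+cp\,n_H-(1-p)(b-c)w-ce.
\]
By diverting only under $N$, type $O$ reproduces the public record of type $H$ and earns $n_H$. Thus $n_H\le w$. Since $cp-(1-p)(b-c)=-b(p_H-p)$, the first inequality follows.

Let $\alpha$ be the discounted frequency of funded periods that are not preceded by an inspection. It does not depend on type or on the agency's actions, so always diverting shows that $w\ge\alpha$. Each such period produces the first inspection with probability at most $\tau$. The periods after that inspection therefore have total weight at most $\beta\tau\alpha/\delta=\alpha/\theta$. Hence $f\le\alpha+\alpha/\theta\le w/\rho$. For $p\le p_H$, substituting $w\ge\rho f$ in the first inequality gives the last claim.
\end{proof}

The proposition does not require the administrator's strategy to be credible. Information about type arises only if some agency diverts under the program, and \eqref{eq:bound} counts every such diversion as a loss. Exposing a strategic agency does not reduce its rent below what it could earn by imitation.

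\subsection{Funding without learning}

The bound $L(p,\rho)$ is reached by \emph{pooling}: the strategic agency always implements under $A$ and is rewarded with unaudited advances. The difficulty is that the administrator must be willing to grant them. After a clean finding it owes a rent of $\theta$. When it makes an unaudited advance, it owes at least $\delta+\beta\rho$. The relevant obligation is thus
\begin{equation}
 \omega=\max\{\theta,\ \delta+\beta\rho\}\in(\rho,1).\label{eq:omega}
\end{equation}

\begin{proposition}\label{prop:pool}
\begin{enumerate}[label=(\roman*)]
\item Let $p\le p_H$ and $\whi\in[\omega,1]$ satisfy $L(p,\whi)\ge v_S(p)$. For every $w\in[\rho,\whi]$, a pooling equilibrium at $p$ has payoffs $(L(p,w),w)$.
\item If $L(0,\omega)<0$, then $\Eq(0)=\{(0,0)\}$. Otherwise the largest rent in $\Eq(0)$ is $w_0=1-k/(b-c)$, and $(0,w)\in\Eq(0)$ for all $w\in[0,w_0]$.
\end{enumerate}
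\end{proposition}

Appendix~\ref{app:continuation} contains the proof. Part (ii) describes how much can be promised to an agency that has been caught. If the administrator could commit, the strategies in part (i) would be available at every $p\le p_H$. With ties broken in favor of implementation, its commitment value there is consequently $\max\{0,L(p,\rho)\}$.

\section{Forgiveness and learning}\label{sec:learning}

\subsection{How far reputation can rise}

We say that \emph{forgiveness is credible} if
\begin{equation}
 (b-c)\min\{\theta,\,1-\omega\}\ge k.\tag{F}\label{eq:F}
\end{equation}
Since $L(0,w)=(1-w)(b-c)-k$, Proposition~\ref{prop:pool} shows that \eqref{eq:F} holds exactly when some equilibrium at belief zero has a rent of at least $1-\theta$. Define also
\begin{equation}
 M=(b-c)\min\{\theta,1-\rho\},\qquad
 p_C=1-\frac{c\,(\kappa\theta+1-\kappa)}{\kappa M+(1-\kappa)b}.
 \label{eq:pC}
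\end{equation}
Because $M<\theta b$, we have $p_C<p_H$.

\begin{theorem}\label{thm:learning}
Under \eqref{eq:domain}, the following statements hold for every prior $x\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $x\ge p_H$, the belief stays at $x$ almost surely in every equilibrium. If $x>p_H$, the administrator chooses $N$ in every period.
\item If $x<p_H$, some equilibrium takes the belief above $p_H$ with positive probability if and only if \eqref{eq:F} holds.
\item Some equilibrium takes the belief to one with positive probability if and only if \eqref{eq:F} holds and $\max\{x,k/b\}\le p_C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learning}. Above $p_H$, the upper bound \eqref{eq:bound} meets the lower bound \eqref{eq:IR} only when the rent is one. An inspection that takes reputation there therefore rewards implementation with permanent trust. To be informative, it must also leave the strategic agency willing to divert. This requires the continuation rents after the two findings to differ by at most $\theta$, so a caught agency must receive at least $1-\theta$. Part (iii) adds the requirement that the administrator be willing to pay for an audit under which the strategic agency diverts for sure.

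\subsection{Why patience does not help}

Both $\theta$ and $\omega$ decrease in $\beta$. The inequality $(b-c)(1-\omega)\ge k$ therefore bounds patience from below, and $(b-c)\theta\ge k$ bounds it from above. Holding the other parameters fixed, \eqref{eq:F} defines an interval of discount factors, possibly empty, that is bounded away from one.

For example, let $\tau=1$, $b=5$, and $k=c=1$. Then $p_H=4/5$, and \eqref{eq:domain} holds for every $\beta>1/2$. Forgiveness is credible exactly for $\beta\in[4/7,4/5]$. At $\beta=3/4$, a committed agency can be identified from any prior up to $p_C=3/4$. At $\beta=0.55$ or $\beta=0.99$, no equilibrium takes such a prior above $4/5$.

When \eqref{eq:F} fails and $x\le p_H$, the belief is a martingale with values in $[0,p_H]$. In every equilibrium and at every date,
\[
 \E[p_t(1-p_t)]\ge x(1-p_H)=xc/b.
\]
For $x\in(p_L,p_H)$, the stationary equilibrium attains this bound in the limit. The uncertainty it leaves cannot be reduced by any other equilibrium.

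\section{The value of the relationship}\label{sec:values}

\subsection{The lowest and highest values}

Whether the administrator can improve on the stationary equilibrium depends on the sign of
\begin{equation}
 \Delta=(1-\omega)(b-c)-k+\rho(k+c).\label{eq:Delta}
\end{equation}
The reason is the identity
\begin{equation}
 L(p,\omega)-v_A(p)=(1-p/p_H)\,\Delta,\label{eq:Deltaid}
\end{equation}
which compares honoring the pooling obligation with reverting to screening. Pooling must also be preferred to stopping, and $L(p,\omega)\ge0$ holds exactly when $p$ is at least
\begin{equation}
 p_R=\max\Big\{0,\ p_H-\frac h{b\omega}\Big\}.\label{eq:pR}
\end{equation}
If $\Delta\ge0$, then $p_R\le p_L$. Condition \eqref{eq:F} implies $\Delta>0$ and $p_R=0$. Finally, put
\[
 \ell=(1-\rho)h+\rho c,\qquad v_F(p)=pb-\rho(k+c)-(1-\rho)kp.
\]

\begin{theorem}\label{thm:values}
Under \eqref{eq:domain}, the administrator's equilibrium values at $p$ form an interval $[\vlo(p),\vhi(p)]$. For $p\ge p_H$, both endpoints equal $pb-k$. For $p<p_H$,
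\begin{align}
 \vlo(p)&=\begin{cases}
 v_S(p),&\text{if \eqref{eq:F} fails},\\
 \max\{0,\ pb-k,\ v_F(p)\},&\text{if \eqref{eq:F} holds},
 \end{cases}\label{eq:low}\\[4pt]
 \vhi(p)&=\begin{cases}
 v_S(p),&\text{if }\Delta<0,\\
 L(p,\rho),&\text{if }\Delta\ge0,\ p\ge p_R,\\
 \max\{0,\ L(p,\rho)-\ell(1-p/p_R)\},&\text{if }\Delta\ge0,\ p<p_R.
 \end{cases}\label{eq:high}
\end{align}
The value is unique at every prior if and only if $\Delta<0$. The stationary equilibrium is the administrator's worst at every prior if and only if \eqref{eq:F} fails.
\end{theorem}

Appendix~\ref{app:values} proves the theorem, and Table~\ref{tab:regimes} summarizes the three cases.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Parameters&Reputation&Lowest value&Highest value\\
\midrule
$\Delta<0$&never above $p_H$&stationary&stationary\\
$\Delta\ge0$, \eqref{eq:F} fails&never above $p_H$&stationary&commitment\\
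\eqref{eq:F} holds&can exceed $p_H$&below stationary&commitment\\
\bottomrule
\end{tabular}
\caption{Equilibrium outcomes for a prior in $(p_L,p_H)$.}\label{tab:regimes}
\end{table}

\subsection{Why the administrator prefers to learn less}

The stationary value between the cutoffs can be written as
\begin{equation}
 v_A(p)=L(p,\rho)-\ell\,(1-p/p_H).\label{eq:loss}
\end{equation}
It is the commitment value less a loss $\ell$ for each agency that is exposed. Screening serves to raise reputation until unaudited advances become credible. When $\Delta<0$, this requires reaching $p_H$. When $\Delta\ge0$, reaching $p_R$ is enough, and the best equilibrium screens no further.

The ceiling on reputation also protects the administrator. A clean finding that cannot lift the belief above $p_H$ must have probability at least $p/p_H$. Auditing then guarantees the stationary value. Credible forgiveness removes this guarantee, because it allows the strategic agency to divert for sure under the program.

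As $\beta\to1$ with the other parameters fixed, \eqref{eq:F} eventually fails, $\Delta$ is positive, and $p_R=0$. For $p<p_H$, the interval of values tends to $[hp/p_H,\,h]$. Above $p_H$ the value remains $pb-k$, however patient the players are.

\section{Audit cost and equilibrium selection}\label{sec:cost}

Let $S$ be the probability that the agency is funded in every period. Let $D$ be the discounted frequency of implemented projects, averaged over types, so that $RD$ is discounted average implemented spending. Write $r=p_H$ if $\Delta<0$ and $r=p_R$ if $\Delta\ge0$. All cost levels below satisfy \eqref{eq:domain}.

\begin{theorem}\label{thm:cost}
\begin{enumerate}[label=(\roman*)]
\item Suppose $0<x<p_H$ and $\vhi(x)>0$. Every equilibrium with value $\vhi(x)$ has
\begin{equation}
 S=\frac{x}{\max\{x,r\}},\qquad D=\rho x+(1-\rho)S.\label{eq:SD}
\end{equation}
\item Compare two costs at which the hypotheses of part (i) hold. If $\Delta<0$ at both, the lower cost strictly reduces $S$ and $D$, whichever equilibria are played. If $\Delta\ge0$ at both, it weakly raises $S$ and $D$ in the administrator's best equilibria, and strictly so when $x<p_R$ at the higher cost.
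\item Fix $\beta$ and $\tau$. The highest value $\vhi(x)$ is weakly decreasing in $c$ for all $b$, $k$, and $x$ if and only if $\theta\le(\sqrt5-1)/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cost}. The two cases in part (ii) differ because the two thresholds move in opposite directions. At $p_H$, an unaudited advance is compared with an audit, which a cost reduction makes more attractive. At $p_R$, it is compared with ending the relationship, whose value a cost reduction raises. The strict reversal occurs only at priors below $p_L$. For priors in $(p_L,p_H)$ and $\Delta\ge0$, the best equilibria exclude nobody, and implementation does not depend on cost.

Part (iii) arises because cheaper audits improve both pooling and screening. When $\theta$ is large, an administrator that owes the rent $\omega$ expects to audit rarely, and screening gains more. Pooling can then cease to be credible. For example, let $\beta=0.6$, $\tau=1$, $b=1.76$, $k=1$, and $x=0.6$. At $c=0.25$ the highest value is about $0.328$. At $c=0.05$ every equilibrium gives about $0.278$.

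Discounting matters in part (ii). \citet{AL} measure implementation by its long-run time average, which equilibrium does not determine even when $\Delta<0$. Apply Proposition~\ref{prop:pool}(i) at $p_H$ with $\whi=1$ and $w=\theta$. In the resulting equilibrium, each clean finding leads with probability $\theta^2$ to permanent unaudited funding. Using it after the first inspection leaves both players' stationary payoffs unchanged. Yet every surviving strategic agency eventually diverts in all periods, so expected long-run implemented spending is $Rx$ at every cost for which $x\in(p_L,p_H)$.

\section{Discussion and conclusion}\label{sec:discussion}

We have determined how far reputation can rise in the repeated funding game and which values the administrator can obtain. The trust threshold of the stationary equilibrium bounds all equilibria, except when a caught agency can be promised a rent of $1-\theta$. The effect of audit cost on exclusion also holds in all equilibria when $\Delta<0$. Otherwise it depends on the equilibrium played.

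The public draw is used only to construct equilibria. Our impossibility results and bounds remain valid without it, although the bounds may then fail to be attained. We have characterized the administrator's values, and have not described the whole set of payoff pairs.

The arguments rely on exact findings and on the agency's seeing the current program. Together these let a strategic agency imitate a committed one while diverting every unaudited advance, which is the source of \eqref{eq:bound}. Concealed audits, false accusations, and additional programs are outside our results.

The model suggests that the treatment of agencies that fail an audit limits what can be inferred about those that pass. When failure ends funding, passing is too valuable for a clean record to be conclusive.

\appendix
\section{Continuation equilibria}\label{app:continuation}

\subsection{Audit plans}

Fix a belief $p$ and a realization of the public draw. An equilibrium specifies play after each of the three choices, whether or not it is made. After $A$, it specifies the strategic agency's implementation probability $\mu$. Put $q=p+(1-p)\mu$ and $p^+=p/q$, with $p^+=0$ if $p=0$. It also specifies $(v^+,w^+)\in\Eq(p^+)$ after verified implementation and $(v^-,w^-)\in\Eq(0)$ after verified diversion. The agency's choice is optimal exactly when
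\begin{equation}
 \mu>0\ \Rightarrow\ w^+-w^-\ge\theta,\qquad
 \mu<1\ \Rightarrow\ w^+-w^-\le\theta.\label{eq:IC}
\end{equation}
We call such data an \emph{audit plan} at $p$. Its value is
\begin{equation}
 a=\rho(qb-k-c)+(1-\rho)\{qv^++(1-q)v^-\}.\label{eq:a}
\end{equation}
The returns to the administrator and the strategic agency are
\begin{equation}
\begin{array}{lll}
 0:&\beta v',&\beta w',\\
 N:&\delta(pb-k)+\beta v',\quad&\delta+\beta w',\\
 A:&\kappa a+(1-\kappa)v',&(1-\kappa)w'+\max\{\beta\tau w^+,\ \delta+\beta\tau w^-\},
\end{array}\label{eq:returns}
\end{equation}
where $(v',w')\in\Eq(p)$ is the continuation without an inspection and may depend on the choice. Payoffs are bounded and discounted, so checking one-period deviations suffices.

One plan recurs. If $p\le p^+\le p_H$, $(v^+,w^+)=(L(p^+,\theta),\theta)$, and $(v^-,w^-)=(0,0)$, then \eqref{eq:IC} holds and
\begin{equation}
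 a=L(p,\rho)-\ell(1-q).\label{eq:screen}
\end{equation}
Indeed, $qL(p^+,\theta)=L(p,\theta)-(1-q)L(0,\theta)$, while $\rho h+(1-\rho)L(p,\theta)=L(p,\rho)$ and $\rho b+(1-\rho)L(0,\theta)=\ell$.

\begin{lemma}\label{lem:tools}
Fix a belief $p$.
\begin{enumerate}[label=(\alph*)]
\item Given an audit plan with value $a$, some equilibrium has value $\max\{0,pb-k,a\}$. If $a$ attains the maximum, this equilibrium audits with the given plan until the first inspection.
\item If all plans have value at most $\bar a$, all equilibrium values are at most $\max\{0,pb-k,\bar a\}$. If all plans have value at least $\underline a$, so do all equilibria.
\item Suppose an equilibrium that ignores the first public draw has value $z$. Then any prescribed choice with a return of at least $z$ can be made optimal for the administrator.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the plan after every $A$ until an inspection occurs. Let the administrator repeat the choice that attains the maximum, with priority to $A$. By \eqref{eq:returns}, no other choice yields more. For (b), each of the administrator's returns is a weighted average of $0$, $pb-k$, or $a$ and a value at $p$, with weight at most $\beta$ on the latter. Take the supremum over equilibria for the first claim. For the second, $A$ is always available, and we take the infimum. For (c), follow any other choice by what the given equilibrium prescribes after it. This yields at most $z$.
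\end{proof}

\subsection{When a rent of $\theta$ can be promised}

\begin{lemma}\label{lem:necessary}
Let $p<p_H$, and suppose that $p=0$ or $\Eq(0)=\{(0,0)\}$. Let $z$ be the infimum of equilibrium values at $p$. If some equilibrium at $p$ has $w\ge\theta$, then $L(p,\omega)\ge z$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:bound} gives $L(p,\theta)\ge z\ge0$. Hence $L(p,\rho)>0$, and all values at $p$ are at most $L(p,\rho)$. It remains to rule out $L(p,\delta+\beta\rho)<z$.

Suppose this inequality holds. The return from $N$ is at most
\[
 \delta(pb-k)+\beta L(p,\rho)=L(p,\delta+\beta\rho)<z,
\]
so no equilibrium at $p$ begins with $N$. Let $W\ge\theta$ be the supremum of rents at $p$. We show that every remaining choice gives the agency at most $\beta W$, which is a contradiction. This is clear for choice $0$.

Consider $A$ when $p=0$. If $\mu=0$, the administrator receives at most $-\delta(k+c)+\beta L(0,\rho)<z$, so it does not choose $A$. If $\mu>0$, the agency receives $(1-\kappa)w'+\beta\tau w^+\le\beta W$.

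Consider $A$ when $p>0$. If $\mu=1$, then $p^+=p$ and the same bound applies. If $\mu<1$, diversion is optimal and $w^-=0$. The agency receives $(1-\kappa)w'+\delta$, which is at most $\beta W$ because $\delta=\beta\tau\theta\le\beta\tau W$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pool}}

For (i), use two states, labeled by the rents $\rho$ and $\whi$. Any rent between them is delivered by a public lottery over the states.

In state $\rho$, the administrator chooses $A$ and the agency implements. The next rent is $\rho$ if there is no inspection and $\theta$ after a clean finding. Verified diversion leads to the stationary equilibrium at zero. In state $\whi$, the administrator chooses $N$, the agency diverts, and the next rent is $(\whi-\delta)/\beta$. Both $\theta$ and $(\whi-\delta)/\beta$ lie in $[\rho,\whi]$, since $\omega\le\whi\le1$.

The rents are as labeled, because $(1-\kappa)\rho+\beta\tau\theta=\rho$. Condition \eqref{eq:IC} holds with equality. Funding never stops and the agency diverts exactly under $N$, so the value at rent $w$ is $L(p,w)$. This is at least $L(p,\whi)\ge v_S(p)$. Lemma~\ref{lem:tools}(c), applied with the stationary equilibrium, deters the administrator's deviations.

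For (ii), suppose $L(0,\omega)<0$. By Lemma~\ref{lem:necessary}, all rents at zero are below $\theta$, so \eqref{eq:IC} forces $\mu=0$. Every funded period is then a loss, and \eqref{eq:IR} rules out funding. Suppose instead that $L(0,\omega)\ge0$. Then $w_0\ge\omega$ and $L(0,w_0)=0=v_S(0)$, so part (i) gives $(0,w_0)\in\Eq(0)$. Convexity gives the segment from $(0,0)$. No rent exceeds $w_0$, since $0\le v\le L(0,w)$. \qed

\section{Learning}\label{app:learning}

\subsection{At and above the trust threshold}

For $p\ge p_H$, \eqref{eq:IR} and \eqref{eq:bound} give
\[
 h+b(p-p_H)\le v\le hf+bw(p-p_H)-ce.
\]
Thus $v=pb-k$, $f=1$, and $e=0$. For $p<1$, $e=0$ means that $\mu=1$ whenever $A$ is chosen on the path, so the belief does not move. If $p>p_H$, we also obtain $w=1$, and hence
\begin{equation}
 \Eq(p)=\{(pb-k,1)\}\qquad\text{for }p_H<p\le1.\label{eq:top}
\end{equation}
For $p\in(p_H,1)$, $w=1$ and $e=0$ imply that $N$ is always chosen. This proves part (i) of Theorem~\ref{thm:learning}.

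Now take a plan at $p\le p_H$ with $p^+>p_H$. It has $\mu<1$ and $w^+=1$, so \eqref{eq:IC} requires $w^-\ge1-\theta$. Therefore
\begin{equation}
 \text{if \eqref{eq:F} fails, every audit plan at $p\le p_H$ has $p^+\le p_H$.}
 \label{eq:ceiling}
\end{equation}
This proves necessity in part (ii).

\subsection{Crossing the threshold}

Assume \eqref{eq:F}. Then $L(0,\omega)\ge0$ and $\Delta>0$, so \eqref{eq:Deltaid} gives $L(p,\omega)>v_S(p)$ for all $p\in(0,p_H)$. By Proposition~\ref{prop:pool}(i), the pooling rents at each such $p$ include $\rho$ and a neighborhood of $\theta$.

\begin{lemma}\label{lem:steps}
Assume \eqref{eq:F}, and let $B\subset(p_H,1]$. If some equilibrium at $p'\in(0,p_H)$ takes the belief into $B$ with positive probability, the same is true at every $p\in(0,p')$.
\end{lemma}

\begin{proof}
At $p'$, let the public draw select the given equilibrium with probability $\varepsilon>0$ and a pooling equilibrium otherwise. For small $\varepsilon$, the pooling rent can be chosen so that the expected rent is exactly $\theta$. The expected value tends to $L(p',\theta)$ as $\varepsilon\to0$.

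At $p<p'$, consider the plan with $q=p/p'$ that uses this lottery after a clean finding and $(0,0)$ after diversion. By \eqref{eq:screen}, its value tends to $L(p,\rho)-\ell(1-q)$. Since $q>p/p_H$, \eqref{eq:loss} shows that this limit exceeds $v_A(p)>pb-k$. It is positive whenever $\ell(1-q)<L(0,\rho)$, and $L(0,\rho)>L(0,\omega)\ge0$. Hence there is $q_0<1$, independent of $p'$, such that Lemma~\ref{lem:tools}(a) gives the conclusion for all $p\in[q_0p',p')$. Finitely many repetitions reach any $p>0$.
\end{proof}

Let $x\in(p_L,p_H)$ and $p^+\in(p_H,1)$. Take the plan with $q=x/p^+$, $(v^+,w^+)=(p^+b-k,1)$, and $(v^-,w^-)=(0,1-\theta)$. The last pair is in $\Eq(0)$ by Proposition~\ref{prop:pool}(ii), and \eqref{eq:IC} holds with equality. As $p^+\downarrow p_H$, the plan's value tends to $v_A(x)>\max\{0,xb-k\}$. For $p^+$ near $p_H$, Lemma~\ref{lem:tools}(a) gives an equilibrium that reaches $p^+$ with probability $q$. Lemma~\ref{lem:steps} extends the conclusion to all lower priors, completing part (ii).

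\subsection{Reaching certainty}

A plan at $p\in(0,p_H)$ has $p^+=1$ exactly when $\mu=0$. This requires $w^-\ge1-\theta$, and hence \eqref{eq:F}. Under \eqref{eq:F}, Proposition~\ref{prop:bound} bounds $v^-$ by
\[
 L\big(0,\max\{1-\theta,\rho\}\big)=M-k.
\]
Proposition~\ref{prop:pool}(i), with $\whi=w_0$, shows that the bound is attained. The largest value of such a plan is therefore
\[
 a_C(p)=pb-k+(1-\rho)\{(1-p)M-\theta c\}.
\]
The largest continuation value without an inspection is $L(p,\rho)$, attained by pooling. The largest return from an audit with $\mu=0$ is thus
\begin{align*}
 \Phi(p)&=\kappa a_C(p)+(1-\kappa)L(p,\rho)\\
 &=pb-k+(1-\rho)\{\kappa M+(1-\kappa)b\}(p_C-p).
\end{align*}
This function is increasing in $p$, since $M<b$.

Suppose the belief reaches one with positive probability. It never decreases except to zero, and by part (i) it does not move from $[p_H,1)$. So an audit with $\mu=0$ is chosen at some $p\in[x,p_H)$. Then \eqref{eq:F} holds, and \eqref{eq:IR} gives $\Phi(p)\ge\max\{0,pb-k\}$. It follows that $x\le p\le p_C$. If $p\ge k/b$, then $k/b\le p_C$. If $p<k/b$, then $\Phi(k/b)\ge\Phi(p)\ge0$, which again gives $k/b\le p_C$.

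Conversely, suppose \eqref{eq:F} holds and $k/b\le p_C$. At $p=p_C$, Lemma~\ref{lem:tools}(a) supplies an equilibrium with value $z=\max\{0,pb-k,a_C(p)\}$. We have $a_C(p)\le z\le L(p,\rho)$, so $\Phi(p)\ge a_C(p)$. Also $\Phi(p)=pb-k\ge0$. Hence $\Phi(p)\ge z$, and by Lemma~\ref{lem:tools}(c) some equilibrium at $p_C$ begins with this audit. It reaches belief one with probability at least $\tau p_C$. Lemma~\ref{lem:steps} covers every $x<p_C$, which completes the proof of Theorem~\ref{thm:learning}. \qed

\section{Equilibrium values}\label{app:values}

Appendix~\ref{app:learning} settles $p\ge p_H$, and Proposition~\ref{prop:pool} together with Proposition~\ref{prop:bound} settles $p=0$. By convexity, it suffices to establish and attain the two endpoints for $p\in(0,p_H)$.

\subsection{The lowest value}

Suppose \eqref{eq:F} fails. Let $\Gamma\ge0$ be the supremum of $v_A(p)-v$ over all $p\in(0,p_H]$ and all equilibria at $p$. By \eqref{eq:ceiling}, every plan at such a belief has $q\ge p/p_H$. Since $v^-\ge0$,
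\[
 a\ge\rho(qb-k-c)+(1-\rho)\,q\,v_A(p/q)-(1-\rho)\Gamma.
\]
We have $qv_A(p/q)=v_A(p)+(1-q)\rho(k+c)$. The sum of the first two terms therefore has slope $\rho\{b-(1-\rho)(k+c)\}>0$ in $q$, and it equals $v_A(p)$ at $q=p/p_H$. Choosing $A$ thus yields at least
\[
 \kappa\{v_A(p)-(1-\rho)\Gamma\}+(1-\kappa)\{v_A(p)-\Gamma\}=v_A(p)-\beta\Gamma.
\]
Hence $\Gamma\le\beta\Gamma$, so $\Gamma=0$. With \eqref{eq:IR}, every value is at least $v_S(p)$, and the stationary equilibrium attains this bound.

Suppose \eqref{eq:F} holds, so that $\theta b>k$. Applying \eqref{eq:IR} to both continuations gives
\[
 a\ge\rho(qb-k-c)+(1-\rho)(pb-qk).
\]
The right side has slope $(1-\rho)(\theta b-k)>0$ in $q$. As $q\ge p$, it is at least $v_F(p)$. Lemma~\ref{lem:tools}(b) and \eqref{eq:IR} give the lower bound in \eqref{eq:low}. The plan with $\mu=0$, $(v^+,w^+)=(b-k,1)$, and $(v^-,w^-)=(0,w_0)$ has value $v_F(p)$, so Lemma~\ref{lem:tools}(a) attains it. Moreover,
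\[
 v_A(p)-v_F(p)=(1-\rho)(\theta b-k)(1/p_H-1)\,p>0.
\]
Thus $\vlo<v_S$ on $(p_L,p_H)$.

\subsection{The highest value}

If $\Delta\ge0$ and $p\ge p_R$, then $L(p,\omega)\ge\max\{0,v_A(p)\}=v_S(p)$. Proposition~\ref{prop:pool}(i) attains the bound $L(p,\rho)$ of Proposition~\ref{prop:bound}.

The remaining cases have $0<p<r$, with $r$ as in Section~\ref{sec:cost}. Then either $\Delta<0$ or $p_R>0$. In both cases $L(0,\omega)<0$, so $\Eq(0)=\{(0,0)\}$, \eqref{eq:F} fails, and $\vlo=v_S$. At every belief $p'<r$ we have $L(p',\omega)<v_S(p')$. This follows from \eqref{eq:Deltaid} if $\Delta<0$, and from $L(p',\omega)<0$ otherwise. By Lemma~\ref{lem:necessary}, all rents at beliefs below $r$ are less than $\theta$.

Take any plan at $p$. By \eqref{eq:ceiling}, $p^+\le p_H<1$, so $\mu>0$ and $w^+\ge\theta$. Hence $p^+\ge r>p$. This implies $\mu<1$, $w^+=\theta$, and $q\le p/r$. Proposition~\ref{prop:bound} gives $v^+\le L(p^+,\theta)$, and the calculation in \eqref{eq:screen} yields
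\begin{equation}
 a\le L(p,\rho)-\ell(1-p/r).\label{eq:amax}
\end{equation}
Equality holds exactly when $p^+=r$ and $v^+=L(r,\theta)$. Such a plan exists, because $L(r,\omega)\ge v_S(r)$ and Proposition~\ref{prop:pool}(i) applies at $r$. By \eqref{eq:loss}, the right side of \eqref{eq:amax} is at least $v_A(p)>pb-k$, and it equals $v_A(p)$ when $r=p_H$. Parts (a) and (b) of Lemma~\ref{lem:tools} now give \eqref{eq:high}.

If $\Delta<0$, the two endpoints coincide. If $\Delta\ge0$, then $\vhi=L(\cdot,\rho)>v_S$ on $(p_L,p_H)$. This completes the proof of Theorem~\ref{thm:values}. \qed

\section{Cost comparisons}\label{app:cost}

\subsection{Outcomes of the best equilibria}

A funded project is either implemented or diverted, so $D=f-(1-x)w$.

If $x\ge r$, then $\vhi(x)=L(x,\rho)>0$. Equality in Proposition~\ref{prop:bound} requires $f=1$ and $w=\rho$. Thus $S=1$ and $D=1-(1-x)\rho$, as in \eqref{eq:SD}.

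If $x<r$, then $\vhi(x)$ is the right side of \eqref{eq:amax} and strictly exceeds $\max\{0,xb-k\}$. By \eqref{eq:returns}, an equilibrium attaining it must choose $A$ with a plan that attains \eqref{eq:amax}. It must again have value $\vhi(x)$ if no inspection occurs. Almost surely, then, it audits with $q=x/r$ until the first inspection. Verified diversion ends funding. A clean finding leads to payoffs $(L(r,\theta),\theta)$, and by \eqref{eq:bound} funding then never stops. Hence $S=x/r$.

The periods up to and including the first inspection have weight $\delta/\kappa=\rho$. So $f=\rho+(1-\rho)S$. Diversion is optimal in each of these periods, so $w=\rho$. This proves part (i) of Theorem~\ref{thm:cost}.

For part (ii), $\rho$ and $\omega$ do not depend on $c$. The threshold $p_H$ has derivative $-1/b<0$. Where positive, $p_R$ has derivative $(1/\omega-1)/b>0$. When $\Delta<0$, every equilibrium attains $\vhi(x)$. The claims follow from \eqref{eq:SD}.

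\subsection{When cheaper auditing lowers the highest value}

The function $\Delta$ is affine in $c$, with slope $\omega+\rho-1$. The inequality $\theta\le(\sqrt5-1)/2$ is equivalent to $\theta(1+\theta)\le1$. This in turn is equivalent to each of
\[
 \theta+\rho\le1\qquad\text{and}\qquad 3\rho-\rho^2\le1.
\]
Since $\delta\le\rho$, we have $\delta+\beta\rho\le2\rho-\rho^2$. The slope is therefore nonpositive if $\theta\le(\sqrt5-1)/2$ and positive otherwise.

Suppose the slope is nonpositive, and let $c'<c$. If $\Delta<0$ or $x\ge p_H$ at cost $c$, the highest value there is $v_S(x)$. The stationary value at $c'$ is at least as large. Otherwise $\Delta\ge0$ and $x<p_H$ at both costs, and
\[
 \vhi(x)=\max\{0,\ L(x,\rho)-\ell(1-q)\},\qquad q=\frac{x}{\max\{x,p_R\}}.
\]
At fixed $q$, the second expression has derivative $-q(1-\rho)-(1-q)\rho<0$ in $c$. It increases in $q$, and $q$ is weakly decreasing in $c$. Thus $\vhi(x)$ is weakly higher at $c'$.

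Suppose the slope is positive. Fix $k$, take $c>0$ small, and choose $b$ so that $\Delta=0$:
\[
 b-c=\frac{k-\rho(k+c)}{1-\omega}.
\]
Since $\omega>\rho$, the right side exceeds $k$ for small $c$, so \eqref{eq:domain} holds. For $x\in(p_L,p_H)$, the highest value is $v_A(x)+\ell(1-x/p_H)$. At any slightly lower cost, $\Delta<0$ and the only equilibrium value is $v_A(x)$, which is continuous in cost. The highest value therefore falls by an amount that tends to $\ell(1-x/p_H)>0$ as the cost reduction shrinks. This proves part (iii). \qed

\begin{thebibliography}{99}

\bibitem[Ablyatifov and Lukyanov(2026a)]{AL}
Ablyatifov, E., and G. Lukyanov (2026a). Reputation and delegated public spending. Working paper, version of 27 October 2026.

\bibitem[Ablyatifov and Lukyanov(2026b)]{AL2}
Ablyatifov, E., and G. Lukyanov (2026b). Monitoring costs and grant renewal. arXiv:2509.03087, version of December 2026.

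\bibitem[Abreu(1988)]{Abreu}
Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 383--396.

\bibitem[Abreu et al.(1990)]{APS}
Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1041--1063.

\bibitem[Achim and Knoepfle(2024)]{AK2024}
Achim, P., and J. Knoepfle (2024). Relational enforcement. \emph{Theoretical Economics} 19, 823--863.

\bibitem[Achim and Knoepfle(2025)]{AK2025}
Achim, P., and J. Knoepfle (2025). The tension between trust and oversight in long-term relationships. Working paper.

\bibitem[Atakan and Ekmekci(2012)]{AE}
Atakan, A. E., and M. Ekmekci (2012). Reputation in long-run relationships. \emph{Review of Economic Studies} 79, 451--480.

\bibitem[Baker et al.(1994)]{BGM}
Baker, G., R. Gibbons, and K. J. Murphy (1994). Subjective performance measures in optimal incentive contracts. \emph{Quarterly Journal of Economics} 109, 1125--1156.

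\bibitem[Bar-Isaac and Deb(2021)]{BD}
Bar-Isaac, H., and J. Deb (2021). Reputation with opportunities for coasting. \emph{Journal of the European Economic Association} 19, 200--236.

\bibitem[Cripps et al.(2005)]{CDP}
Cripps, M. W., E. Dekel, and W. Pesendorfer (2005). Reputation with equal discounting in repeated games with strictly conflicting interests. \emph{Journal of Economic Theory} 121, 259--272.

\bibitem[Laffont and Tirole(1988)]{LT}
Laffont, J.-J., and J. Tirole (1988). The dynamics of incentive contracts. \emph{Econometrica} 56, 1153--1175.

\bibitem[Malcomson(2016)]{Malcomson}
Malcomson, J. M. (2016). Relational incentive contracts with persistent private information. \emph{Econometrica} 84, 317--346.

\end{thebibliography}
\end{document}
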